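# From One Test Vector to Data-Driven Safety Certificates of Unknown Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Akbarzadeh, Samari, Nejati and Lavaei on data-driven safety certificates. The theorem concerns a polynomial subsystem with unknown system and input matrices, a known monomial dictionary and coupling matrix, and derivative data corrupted by energy-bounded noise. It turns any solution of certain data-dependent conditions into a control sub-barrier certificate and a local controller. As in the original result, the controller is understood to take admissible values. Our proof evaluates the block matrix inequality of the theorem at one vector, built from the unknown noise, and completes one square. It needs neither the matrix Young inequality nor a Schur complement, and it yields the same constants. We also include the small-gain step from subsystems to networks, and an example in which the constants are attained.

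**Index Terms.** Data-driven control, barrier certificates, noisy data, S-procedure, small-gain conditions.

## I. Introduction

A barrier certificate establishes safety through a level set that separates the initial states from the unsafe ones and that trajectories cannot cross [2]. For a large network with unknown dynamics, Akbarzadeh, Samari, Nejati and Lavaei [1] build such a certificate in two stages. Their main result, [1, Theorem 2], obtains a *control sub-barrier certificate* (CSBC) for each subsystem from one noisy trajectory. Under a small-gain condition, the sum of these functions is a *control barrier certificate* (CBC) for the network [1, Theorem 3].

**Existing Arguments.** The proof in [1] starts from a lemma that expresses the closed-loop matrix through data, following De Persis and Tesi [3]. It bounds the coupling term by the Cauchy–Schwarz and Young inequalities and factors the result into a matrix expression. It then eliminates the noise by the matrix Young inequality and the noise bound, and finishes with a Schur complement. The related result [4, Theorem 3.5] is proved in the same way. Both the shape of the matrix condition and the Young–Schur argument appear earlier in the work of Guo, De Persis and Tesi on stabilization [5, Theorem 1 and Remark 1].

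A second line of work treats noise by the S-procedure [6]. Berberich *et al.* [7] apply it to the noise matrix of a linear system, and reach a linear matrix inequality through a congruence and two Schur complements. Van Waarde, Camlibel and Mesbahi [8] first rewrite the noise bound as a quadratic constraint on the unknown system matrices. The closest precedent for our argument is the proof of [5, Theorem 2], which multiplies a block inequality on both sides by a factor containing those matrices. That block inequality is different from the one in [1].

**Contribution.** We observe that the block inequality of [1] is already an S-procedure certificate, with no reformulation. At the vector $[Px;\Gamma^\top Px]$, where $P$ defines the certificate and $\Gamma$ is the actual noise matrix, its quadratic form contains the true closed-loop drift. The Young and Schur steps can then both be deleted, since one introduces a square that the other removes (Remark 3). The tools are known: the elementary direction of the S-procedure and the data identity of [3], [5]. Our contribution is the resulting proof, which we have not seen given for this theorem.

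## II. System Description

### A. Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm. We write $[a;b]$ for vertical stacking and $\mathbb I_n$ for the identity matrix. The relations $\succeq$ and $\succ$ are the semidefinite and definite orders on symmetric matrices.

### B. Subsystems and Their Interconnection

We adopt the setting of [1]. For $i\in\{1,\dots,\mathcal Q\}$, the $i$-th subsystem is

$$
\Theta_i:\quad \dot x_i=A_i\mathcal M_i(x_i)+B_i\nu_i+D_iw_i,\qquad \mathcal M_i(x_i)=\Upsilon_i(x_i)x_i. \tag{1}
$$

It has state $x_i\in X_i\subseteq\mathbb R^{n_i}$, control input $\nu_i\in U_i\subseteq\mathbb R^{m_i}$ and internal input $w_i\in W_i\subseteq\mathbb R^{\sigma_i}$. The vector of monomials $\mathcal M_i(x_i)\in\mathbb R^{N_i}$ and the matrices $\Upsilon_i(x_i)$ and $D_i$ are known. The constant matrices $A_i$ and $B_i$ are not.

Let $\mathcal J_i$ be the set of indices $j\ne i$ for which $\Theta_j$ acts on $\Theta_i$. The network $\Theta$ is formed by stacking in $w_i$ the blocks $w_{ij}$, $j\neq i$, where $w_{ij}=x_j$ if $j\in\mathcal J_i$ and $w_{ij}=0$ otherwise. Its state is $x=[x_1;\dots;x_{\mathcal Q}]\in X=\prod_iX_i$, and its input is $\nu=[\nu_1;\dots;\nu_{\mathcal Q}]\in U=\prod_iU_i$.

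### C. Control (Sub-)Barrier Certificates

Certificates are continuously differentiable, and $\mathcal L$ denotes the derivative along the relevant dynamics.

**Definition 1.** Let $X_{0_i},X_{u_i}\subseteq X_i$ be initial and unsafe sets. A function $\mathbb B_i$ is a CSBC for $\Theta_i$, with constants $\phi_i,\gamma_i,\beta_i,\varepsilon_i>0$ and $\rho_i\ge0$, if

$$
\mathbb B_i(x_i)\ge\phi_i\|x_i\|^2\ \text{ on }X_i,\qquad \mathbb B_i\le\gamma_i\ \text{ on }X_{0_i},\qquad \mathbb B_i\ge\beta_i\ \text{ on }X_{u_i}, \tag{2}
$$

and each $x_i\in X_i$ admits an input $\nu_i\in U_i$ such that, for every $w_i\in W_i$,

$$
\mathcal L\mathbb B_i(x_i)\le-\varepsilon_i\mathbb B_i(x_i)+\rho_i\|w_i\|^2. \tag{3}
$$

**Definition 2.** Let $X_0,X_u\subseteq X$. A function $\mathbb B\ge0$ is a CBC for $\Theta$, with constants $\beta>\gamma>0$ and $\varepsilon>0$, if $\mathbb B\le\gamma$ on $X_0$, $\mathbb B\ge\beta$ on $X_u$, and each $x\in X$ admits an input $\nu\in U$ such that

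$$
\mathcal L\mathbb B(x)\le-\varepsilon\mathbb B(x). \tag{4}
$$

The link to safety is the standard one [2].

**Theorem 1.** *Let $\mathbb B$ be a CBC, and apply a feedback that achieves (4). A closed-loop solution starting in $X_0$ avoids $X_u$ for as long as it remains in $X$.*

*Proof.* While the solution is in $X$, (4) makes $\mathbb B(x(t))$ nonincreasing. Hence $\mathbb B(x(t))\le\gamma<\beta$. ∎

> **Problem Formulation.** Show that the data-dependent conditions of [1] imply (3) for the true subsystem, although $A_i$, $B_i$ and the noise are unknown.

## III. Data-Driven CSBC and Local Controllers from One Test Vector

Sample one trajectory of $\Theta_i$ at $\mathcal T$ instants. Let the columns of $\mathcal U_i$, $\mathcal W_i$ and $\mathcal N_i$ be the sampled values of $\nu_i$, $w_i$ and $\mathcal M_i(x_i)$, respectively. The measured derivative matrix $\mathcal X_i^1$ is the matrix of sampled values of $\dot x_i$ plus an unknown noise matrix $\Gamma_i\in\mathbb R^{n_i\times\mathcal T}$. With the known matrix $\mathcal Z_i:=\mathcal X_i^1-D_i\mathcal W_i$, equation (1) at the sampling instants reads

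$$
\mathcal Z_i-\Gamma_i=A_i\mathcal N_i+B_i\,\mathcal U_i. \tag{5}
$$

**Assumption 1.** A matrix $\Xi_i\in\mathbb R^{n_i\times\mathcal T}$ with $\Gamma_i\Gamma_i^\top\preceq\Xi_i\Xi_i^\top$ is known.

We can now state and prove the main theorem.

**Theorem 2** ([1, Theorem 2]). *Let Assumption 1 hold. Suppose that $P_i\succ0$, a polynomial matrix $\mathcal H_i(x_i)\in\mathbb R^{\mathcal T\times n_i}$ and constants $\phi_i,\gamma_i,\beta_i,\varepsilon_i,\pi_i,\mu_i>0$ are such that $\mathbb B_i(x_i):=x_i^\top P_ix_i$ satisfies (2) and, for all $x_i\in X_i$,*

$$
\mathcal N_i\mathcal H_i(x_i)=\Upsilon_i(x_i)P_i^{-1}, \tag{6}
$$

$$
\mathcal K_i(x_i):=\begin{bmatrix}\mathcal G_i(x_i)&\mathcal H_i(x_i)^\top\\ \mathcal H_i(x_i)&\mu_i\mathbb I_{\mathcal T}\end{bmatrix}\succeq0, \tag{7}
$$

*where*

$$
\mathcal G_i(x_i)=-\varepsilon_iP_i^{-1}-\mathcal Z_i\mathcal H_i(x_i)-\mathcal H_i(x_i)^\top\mathcal Z_i^\top-\mu_i\Xi_i\Xi_i^\top-\pi_i\mathbb I_{n_i}.
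$$

*Then the decentralized controller*

$$
\nu_i=\mathcal U_i\mathcal H_i(x_i)P_ix_i \tag{8}
$$

*achieves (3) with $\rho_i=\|D_i\|^2/\pi_i$, for all $x_i\in X_i$ and $w_i\in\mathbb R^{\sigma_i}$. Thus $\mathbb B_i$ is a CSBC with controller (8), provided that (8) takes values in $U_i$ (automatic when $U_i=\mathbb R^{m_i}$).*

*Proof.* Fix $x_i$ and $w_i$, and drop the index $i$ and the matrix arguments. Put $y=Px$ and $f=A\mathcal M(x)+B\nu$, so that $\mathbb B=y^\top P^{-1}y$ and $\mathcal L\mathbb B=2y^\top(f+Dw)$.

By (6) and (8), $\mathcal N\mathcal Hy=\mathcal M(x)$ and $\mathcal U\mathcal Hy=\nu$. Hence (5) gives $(\mathcal Z-\Gamma)\mathcal Hy=f$. Evaluating (7) at $v=[y;\Gamma^\top y]$ yields

$$
\begin{aligned}
0\le v^\top\mathcal Kv&=y^\top\mathcal Gy+2y^\top\Gamma\mathcal Hy+\mu\,y^\top\Gamma\Gamma^\top y\\
&=-\varepsilon\mathbb B-2y^\top f-\pi\|y\|^2-\mu\,y^\top(\Xi\Xi^\top-\Gamma\Gamma^\top)y .
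\end{aligned}
$$

By Assumption 1, it follows that $2y^\top f+\varepsilon\mathbb B\le-\pi\|y\|^2$. Therefore

$$
\mathcal L\mathbb B+\varepsilon\mathbb B\le2y^\top Dw-\pi\|y\|^2=\frac{\|Dw\|^2-\|Dw-\pi y\|^2}{\pi}\le\rho\|w\|^2. \qquad ∎
$$

The vector $v$ depends on the unknown noise. This is harmless, because (7) holds at every vector and the controller does not involve $v$.

**Remark 1 (Agreement with the original statement).** In the certificate, the controller and the three bounds (2), the statement in [1] writes $[\Upsilon_i^\dagger\mathcal N_i\mathcal H_i]^{-1}$, where $\Upsilon_i^\dagger$ is the left pseudoinverse of $\Upsilon_i$. By (6), this matrix equals $P_i$. Our conditions (6), (2) and (7) are therefore conditions (15), (16a)–(16c) and (16d) of the arXiv version of [1], and the certificate, controller and gain coincide. The full row rank of $\mathcal N_i$ assumed there helps in solving (6), but the implication does not need it.

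**Remark 2 (Admissible inputs).** The requirement that (8) take values in $U_i$ is tacit in [1], whose proof also establishes (3) for this feedback. It cannot be deduced from the other hypotheses, as Section V shows.

**Remark 3 (Why two steps disappear).** In the notation of the proof, let $s=\mu^{-1}\|\mathcal Hy+\mu\Gamma^\top y\|^2$. The matrix Young step of [1] replaces $-2y^\top\Gamma\mathcal Hy$ by

$$
\mu\|\Gamma^\top y\|^2+\mu^{-1}\|\mathcal Hy\|^2=-2y^\top\Gamma\mathcal Hy+s.
$$

The Schur step then invokes the nonnegativity of

$$
y^\top(\mathcal G-\mu^{-1}\mathcal H^\top\mathcal H)y=v^\top\mathcal Kv-s.
$$

The first step gives away $s$, and the second recovers it. Our proof never forms $s$ or $\mathcal H^\top\mathcal H$ and never divides by $\mu$, so it does not reprove either step.

## IV. Compositional Construction of the Network CBC

For completeness, we derive the network result of [1]. The argument is the usual summation of dissipation inequalities, as in [1] and [9], and we claim no novelty for it. Define

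$$
\varpi_j:=-\varepsilon_j+\frac1{\phi_j}\sum_{i:\,j\in\mathcal J_i}\rho_i,\qquad j\in\{1,\dots,\mathcal Q\}. \tag{9}
$$

**Theorem 3** ([1, Theorem 3]). *Let every subsystem satisfy the hypotheses of Theorem 2, with (8) taking values in $U_i$. Suppose that $\beta:=\sum_i\beta_i>\gamma:=\sum_i\gamma_i$ and that $\varpi_j<0$ for all $j$. Then $\mathbb B(x)=\sum_i\mathbb B_i(x_i)$ is a CBC for the sets $X_0=\prod_iX_{0_i}$ and $X_u=\prod_iX_{u_i}$, with the controllers (8) and any rate $0<\varepsilon\le-\max_j\varpi_j$.*

*Proof.* Summing (2) gives $\mathbb B\ge0$ and the bounds on $X_0$ and $X_u$. It also follows from (2) that

$$
\|w_i\|^2=\sum_{j\in\mathcal J_i}\|x_j\|^2\le\sum_{j\in\mathcal J_i}\frac{\mathbb B_j(x_j)}{\phi_j}.
$$

Inserting this in (3) and summing over $i$ gives $\mathcal L\mathbb B(x)\le\sum_j\varpi_j\mathbb B_j(x_j)\le-\varepsilon\mathbb B(x)$. ∎

In [1], the sum in (9) is written over all $i\ne j$. This can only increase $\varpi_j$, so Theorem 3 covers the condition and the rates stated there.

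## V. Case Study: A Ring Network Attaining the Constants

Consider $\mathcal Q\ge2$ scalar subsystems

$$
\dot x_i=x_i+\nu_i+x_{i-1},
$$

with indices modulo $\mathcal Q$. Here $\mathcal M_i(x_i)=x_i$, $\Upsilon_i=1$ and $\|D_i\|=1$. Let $X_i=U_i=\mathbb R$, $W_i=\mathbb R^{\sigma_i}$, $X_{0_i}=[-1,1]$ and $X_{u_i}=\{x_i:|x_i|\ge2\}$.

Collect data from the initial state $[1;\dots;1]$ with all inputs held at $-3$. The first derivative sample has true value $-1$. Suppose it is recorded as $-2$ and all later samples are exact. With $e_1$ the first unit vector of $\mathbb R^{\mathcal T}$, we have

$$
\mathcal N_ie_1=1,\qquad \mathcal U_ie_1=-3,\qquad \mathcal Z_ie_1=-3,\qquad \Gamma_i=-e_1^\top .
$$

Take $\Xi_i=e_1^\top$, $\mathcal H_i=e_1$, $P_i=\mu_i=\pi_i=\phi_i=\gamma_i=1$, $\beta_i=4$ and $\varepsilon_i=3$. Then Assumption 1, (2) and (6) hold. Moreover, $\mathcal G_i=-3+6-1-1=1$, so the quadratic form of $\mathcal K_i$ at $[a;b]$ is $\|ae_1+b\|^2$. This proves (7).

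Theorems 2 and 3 give $\nu_i=-3x_i$, $\rho_i=1$ and $\varpi_j=-2$. Direct calculation shows that

$$
\mathcal L\mathbb B_i=-3\mathbb B_i+x_{i-1}^2-(x_i-x_{i-1})^2,\qquad \mathcal L\mathbb B=-2\mathbb B-\sum_i(x_i-x_{i-1})^2 .
$$

When all states are equal and nonzero, (3) is an equality, and so is (4) with $\varepsilon=2$. Thus the gain $\|D_i\|^2/\pi_i$ and the rate $-\max_j\varpi_j$ cannot be improved in general.

Finally, replace $U_i$ by $[-3,3]$. The data and conditions (2), (6) and (7) are unchanged. At $x_i=10$ and $w_i=0$, however, every admissible input gives $\mathcal L\mathbb B_i=20(10+\nu_i)>0$, so $\mathbb B_i$ is no longer a CSBC. The admissibility requirement of Remark 2 therefore cannot be dropped.

## VI. Conclusion

The dissipation inequality in the main theorem of [1] follows from one evaluation of its block matrix condition and one completed square. Placing the actual noise in the test vector makes the matrix Young inequality and the Schur complement unnecessary, while the hypotheses, controller and constants stay the same. For admissible controllers and under the compositional conditions of Theorem 3, the network certificate then follows by summation.
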